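\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Bx}{{\boldsymbol{x}}}
\newcommand{\Bk}{{\boldsymbol{k}}}
\newcommand{\Bn}{{\boldsymbol{n}}}
\newcommand{\Bxi}{{\boldsymbol{\xi}}}
\newcommand{\Bbeta}{{\boldsymbol{\beta}}}

\begin{document}

\title{Approximation in shift-invariant spaces by nested absolute values:\\ a short proof for deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
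\maketitle

\begin{abstract}
Yang, Li and Wang bounded the width and depth that a ReLU network needs in order to approximate functions in a dilated shift-invariant space. We give a short, self-contained proof of their two main theorems, for the whole range of parameters and with smaller constants. It rests on one identity: a chain of $L$ absolute values computes any of the $2^L$ signed sums of its inputs, and the starting value of the chain decides which. This identity does the work of bit extraction, bit selection and multiplication at once, and no interpolation theorem is needed. The uniform estimate follows by taking a maximum of minima of shifted copies of a single network.
\end{abstract}

\section{Introduction}

The practical success of deep learning has raised the question of how large a neural network must be to represent a given function accurately. The universal approximation theorem \citep{cybenko1989} says only that some size suffices. For ReLU networks, nearly sharp answers are now known for continuous functions \citep{yarotsky2018}, smooth functions \citep{lu2021,nagler2026}, and Sobolev and Besov functions \citep{siegel2023,yang2025}. They depend on the fact that a network of width $N$ and depth $L$ can store about $N^2L^2$ bits, although it has only about $N^2L$ parameters. The bits are packed into the weights and recovered by the bit extraction technique of \citet{bartlett1998,bartlett2019}.

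\citet{ylw2022} brought this technique to functions of the form
\[
g(\Bx)=\sum_{\Bn\in\bZ^d}c_\Bn\,\varphi(2^j\Bx-\Bn),
\]
which include the spline and wavelet expansions of signal processing \citep{mallat1999}. About $2^{dj}$ coefficients affect $g$ on the unit cube. Their main theorems show that about $2^{dj/2}$ neurons suffice to approximate $g$ there, apart from logarithmic factors and the cost of approximating $\varphi$. The bounds are explicit and allow any division of the neurons between width and depth. The proof combines three bit extraction lemmas, an interpolation theorem of \citet{shen2019}, an interpolation lemma for Boolean data and a product gate. An induction over the coordinates with median networks then gives the uniform estimate.

The purpose of this paper is to give a simpler proof. Our starting point is that the network does not have to know the digits of the coefficients. It only has to form a sum in which these digits appear as signs, and a chain of absolute values does this directly (Lemma \ref{lem:fold}). The only other lemma we use is the expansion of a step function as a sum of its jumps. We invoke no outside result. The argument also gives somewhat stronger statements; for example, the factor $2\cdot3^d$ in the width of the uniform approximation becomes $(d+1)^2$.

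Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} states the results and deduces the theorems of \citet{ylw2022} in their original form. Section \ref{sec:discussion} compares the argument with earlier ones. The two proofs are in Sections \ref{sec:proofQ} and \ref{sec:proofU}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\bN=\{1,2,\dots\}$ and $\sigma(\tau)=\max\{\tau,0\}$. The fractional part of $\tau$ is $\tau-\lfloor\tau\rfloor$. For $j,d\in\bN$ and $0<\delta<2^{-j}$, the open intervals
\[
(k2^{-j}-\delta,\ k2^{-j}),\qquad k=1,\dots,2^j-1,
\]
are called \emph{gaps}, and $Q(j,\delta,d)$ is the set of points of $[0,1)^d$ with no coordinate in a gap.

\subsection{Neural networks}

A ReLU network of depth $L$ is a map $T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1$, where the $T_\ell$ are affine and $\sigma$ acts on each coordinate. By a \emph{layer} we always mean one of the $L-1$ hidden layers. The width is the largest number of neurons in a layer, and $\NN(N,L)$ is the class of networks of width at most $N$ and depth at most $L$.

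When networks are composed, their numbers of layers add, since adjacent affine maps merge. When they run in parallel, their widths add. A quantity $a\ge-b$, with $b$ constant, is \emph{carried} through a layer by one neuron, as $a=\sigma(a+b)-b$. Our inputs range over bounded sets, so every intermediate quantity can be carried. Each of
\begin{equation}\label{eq:basic}
|a|=\sigma(a)+\sigma(-a),\qquad \min\{a,a'\}=a-\sigma(a-a'),\qquad \max\{a,a'\}=a+\sigma(a'-a)
\end{equation}
therefore takes two neurons in one layer.

\subsection{Shift-invariant spaces}

Throughout, $\varphi:\bR^d\to\bR$ is continuous, compactly supported and not identically zero. For $M>0$, the class $\cS_j(\varphi,M)$ consists of the finite sums $g(\Bx)=\sum_{\Bn\in\bZ^d}c_\Bn\varphi(2^j\Bx-\Bn)$ in which all $|c_\Bn|<M$. Let $\bZ^d_\varphi$ be the finite set of $\Bk\in\bZ^d$ for which $\varphi(\cdot-\Bk)$ does not vanish identically on $[0,1)^d$, and let $C_\varphi=|\bZ^d_\varphi|\ge1$.

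\section{Approximation in shift-invariant spaces}\label{sec:main}

Like \citet{ylw2022}, we work with the local form of $g$. For $\Bx\in[0,1)^d$, write $2^j\Bx=\Bn+\Bxi$ with $\Bn\in\{0,\dots,2^j-1\}^d$ and $\Bxi\in[0,1)^d$. Shifting the summation index by $\Bn$ and dropping the terms that vanish gives
\begin{equation}\label{eq:local}
g(\Bx)=\sum_{\Bk\in\bZ^d_\varphi}c_{\Bn+\Bk}\,\varphi(\Bxi-\Bk).
\end{equation}
Thus $\varphi$ has to be evaluated only $C_\varphi$ times. Since $\Bn$ is a discontinuous function of $\Bx$, we first stay away from the gaps. In the following theorem, $m$ is the number of digits kept from each coefficient.

\begin{theorem}[Approximation outside the gaps]\label{thm:Q}
Let $j\in\bN$, $0<\epsilon<1$ and $g\in\cS_j(\varphi,M)$. Suppose that $\phi_0\in\NN(N_\varphi,L_\varphi)$ satisfies $\|\varphi-\phi_0\|_\infty\le\|\varphi\|_\infty\epsilon$. Let $N,L,m\in\bN$ satisfy
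\begin{equation}\label{eq:size}
2^{-m}\le\epsilon\qquad\text{and}\qquad 2^{dj}\le NL\lfloor NL/m\rfloor,
\end{equation}
and put
\[
W=C_\varphi\max\{7dN,\,N_\varphi+1\},\qquad D=4L+L_\varphi+2.
\]
Then for every $0<\delta<2^{-j}$ there is $\phi\in\NN(W,D)$ with $|g-\phi|\le2C_\varphi M\|\varphi\|_\infty\epsilon$ on $Q(j,\delta,d)$.
\end{theorem}

The size of this network does not depend on $\delta$. We may therefore make the gaps so thin that $g$ is almost constant across them, and replace each point by a few of its neighbours.

\begin{theorem}[Uniform approximation]\label{thm:U}
With the hypotheses and notation of Theorem \ref{thm:Q}, there is $\Phi\in\NN((d+1)^2W,\,D+2d)$ with $|g-\Phi|\le3C_\varphi M\|\varphi\|_\infty\epsilon$ on $[0,1]^d$.
\end{theorem}

One choice of $N$, $L$ and $m$ gives the original statements.

\begin{corollary}[{\citealp[Theorems 3.2 and 3.3]{ylw2022}}]\label{cor:ylw}
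Let $j,\epsilon,g,\phi_0,\delta$ be as in Theorem \ref{thm:Q}. Let $r,s,\tilde r,\tilde s\in\bN$ satisfy $2(r+s)\ge dj$ and $\tilde r\tilde s\ge\lceil\log_2(1/\epsilon)\rceil+1$, and put
\[
W_0=C_\varphi\bigl(\max\{7d\tilde r2^r,N_\varphi\}+4d\bigr),\qquad D_0=14\tilde s2^s+L_\varphi.
\]
Then some network in $\NN(W_0,D_0)$ is within $3C_\varphi M\|\varphi\|_\infty\epsilon$ of $g$ on $Q(j,\delta,d)$, and some network in $\NN(2\cdot3^dW_0,\,D_0+2d)$ is within $6C_\varphi M\|\varphi\|_\infty\epsilon$ of $g$ on $[0,1]^d$.
\end{corollary}

\begin{proof}
Take $N=\tilde r2^r$, $L=\tilde s2^s$ and $m=\tilde r\tilde s$. Then $2^{-m}\le\epsilon$ and $NL\lfloor NL/m\rfloor=m4^{r+s}\ge2^{dj}$, so both theorems apply. Finally, $W\le W_0$, $D\le D_0$ and $(d+1)^2\le2\cdot3^d$.
\end{proof}

This choice satisfies \eqref{eq:size} with a factor $m$ to spare. Using that factor improves the rate in \citet[Theorem 3.6]{ylw2022}, which has $(\log N\log L)^2$ in place of $\log(NL)$ below.

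\begin{corollary}\label{cor:rate}
Let $\alpha,\mu,M>0$ and $1\le p\le\infty$. Suppose that the distance from $\varphi$ to $\NN(N,L)$ in $L^\infty(\bR^d)$ is $\cO((NL)^{-\alpha})$ for large $N$ and $L$, and that the distance from $f$ to $\cS_j(\varphi,M)$ in $L^p([0,1]^d)$ is $\cO(2^{-\mu j})$. Then, for large $N$ and $L$,
\[
\inf_{\phi\in\NN(N,L)}\|f-\phi\|_{L^p([0,1]^d)}=\cO\Bigl((NL)^{-\alpha}+\bigl(N^2L^2/\log(NL)\bigr)^{-\mu/d}\Bigr).
\]
\end{corollary}

\begin{proof}
Take $\phi_0\in\NN(N,L)$ with $\epsilon\asymp(NL)^{-\alpha}$, let $m=\lceil\log_2(1/\epsilon)\rceil$, and take the largest $j$ allowed by \eqref{eq:size}. Then $2^{dj}\asymp N^2L^2/\log(NL)$. Theorem \ref{thm:U} gives a network of width $\cO(N)$ and depth $\cO(L)$ within $\cO(\epsilon+2^{-\mu j})$ of $f$. Dividing $N$ and $L$ by a constant completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the proof of \citet{ylw2022}, each digit of a coefficient passes through four operations. A real number containing it is fetched by the interpolation theorem of \citet{shen2019}. The bits of that number are extracted, one of them is selected, and the selected bit is multiplied by a value of $\phi_0$. We know of no other published proof of their theorems. One can shorten the text by quoting later results on storing data in networks \citep{yang2025,yangyang2026,nagler2026}, but these again rest on an interpolation theorem for $N^2L$ points followed by digit extraction, and the multiplication remains to be done. A general approximate product cannot be used for it: Corollary \ref{cor:ylw} permits bounded additional depth and width $\cO(\log(1/\epsilon))$, whereas an approximate product of bounded depth needs size polynomial in $1/\epsilon$ \citep[Theorem 6]{yarotsky2017}.

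Two changes remove these steps. First, we fetch the data of a whole block of cells as one \emph{vector}. A step function with $NL$ jumps and $N$ components already holds $N^2L$ numbers, and all components share the same ramp functions. So the obvious network for it is small enough, and the interpolation theorem is not needed. Second, we feed the values of $\phi_0$ into a chain of absolute values that starts from a stored number. The chain attaches the right sign to each value and adds the results. No stored digit is ever output, and there is no product gate.

Several ideas are borrowed. Formula \eqref{eq:local}, the digit-by-digit treatment of the coefficients and the order of the two theorems come from \citet{ylw2022}. Storing many bits in one weight goes back to \citet{bartlett1998}, and its use on blocks of cells to \citet{yarotsky2018}. Lemma \ref{lem:step} is the usual device of accumulating a sum along carried channels; see, for example, \citet{daubechies2022}. With zero inputs, the chain in Lemma \ref{lem:fold} is, up to affine changes of variable, the iterated tent map of \citet{telgarsky2016}, which \citet{vardi2022} use to extract bits. The step we have not found elsewhere is to insert real inputs into the chain, so that it returns their signed sum.

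Crossing the gaps by small shifts and continuity is due to \citet[Theorem 2.1]{lu2021}, who take iterated medians of $3^d$ copies. \citet{siegel2023} uses order statistics computed by a sorting network, and \citet{nagler2026} shows that median smoothing needs only $\cO(d)$ copies. The count that we use, that at most $d$ diagonal shifts of a point meet a gap, is familiar from the superposition theorem of \citet{kolmogorov1957}. Our variant uses more copies than Nagler's, but it needs no median network.

Like other constructions with this storage capacity, ours is sensitive to perturbations of the weights, some of which are exponentially large in $L$. For Sobolev and Besov classes, rates without a logarithmic loss are already known \citep{siegel2023,yang2025}. They use the smoothness of the target, whereas the coefficients in Theorems \ref{thm:Q} and \ref{thm:U} are arbitrary.

\section{Proof of Theorem \ref{thm:Q}}\label{sec:proofQ}

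After rescaling $g$, $\varphi$ and $\phi_0$, we have $M=\|\varphi\|_\infty=1$, and hence $|\phi_0|\le2$. Write $C=C_\varphi$. With $2^j\Bx=\Bn+\Bxi$ as in \eqref{eq:local}, number the cells by
\[
\nu=\sum_{\ell=1}^d2^{j(\ell-1)}n_\ell\in\{0,\dots,2^{dj}-1\}.
\]
The sums $\sum_{i=1}^m\pm2^{-i}$ are the odd multiples of $2^{-m}$ in $(-1,1)$. Since $\nu$ determines $\Bn$, we can choose signs $\beta_{\Bk,i}(\nu)\in\{\pm1\}$ such that $\tilde c_\Bk(\nu)=\sum_{i=1}^m\beta_{\Bk,i}(\nu)2^{-i}$ is within $2^{-m}\le\epsilon$ of $c_{\Bn+\Bk}$. For integers $\nu\ge2^{dj}$, let all the signs be $+1$. Define
\[
\tilde g(\Bx)=\sum_{\Bk\in\bZ^d_\varphi}\tilde c_\Bk(\nu)\,\phi_0(\Bxi-\Bk).
\]
Each term differs from the corresponding term of \eqref{eq:local} by at most
\[
|c_{\Bn+\Bk}-\tilde c_\Bk(\nu)|\,\|\varphi\|_\infty+|\tilde c_\Bk(\nu)|\,\|\varphi-\phi_0\|_\infty\le2\epsilon.
\]
So $|g-\tilde g|\le2C\epsilon$ on $[0,1)^d$, and the theorem reduces to the following statement.

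\begin{proposition}\label{prop:exact}
Some network in $\NN(W,D)$ equals $\tilde g$ on $Q(j,\delta,d)$.
\end{proposition}

\subsection{Step functions}

\begin{lemma}\label{lem:step}
Let $0<\eta<1$, and let $F:[0,R]\to\bR^q$ be a right-continuous step function with at most $NL$ jumps, all at integers. There is a network with $L$ layers and width $2N+q+1$ that maps $\tau$ to $(\tau,F(\tau))$ for every $\tau\in[0,R]$ with fractional part at most $1-\eta$.
\end{lemma}

\begin{proof}
Let $J_p\in\bR^q$ be the jump at $p$. For the stated $\tau$, either $\tau\ge p$ or $\tau\le p-\eta$, so
\[
F(\tau)=F(0)+\sum_pJ_p\,\frac{\sigma(\tau-p+\eta)-\sigma(\tau-p)}{\eta}.
\]
Each layer evaluates $N$ of the fractions with $2N$ neurons. It carries $\tau$ and the sum of the earlier terms with $q+1$ more.
\end{proof}

\subsection{Signed sums}

\begin{lemma}\label{lem:fold}
For $\Bbeta\in\{\pm1\}^L$, let $z(\Bbeta)=L\,\bigl|1+\sum_{t=1}^L\beta_t2^t\bigr|$. For all $y_1,\dots,y_L\in[-1,1]$, the recursion
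\begin{equation}\label{eq:fold}
h_L=z(\Bbeta),\qquad h_{t-1}=\bigl|h_t-2^tL+y_t\bigr|\quad(t=L,\dots,1)
\end{equation}
ends with $h_0=L+\sum_{t=1}^L\beta_ty_t$.
\end{lemma}

\begin{proof}
For $0\le t\le L$, put
\[
H_t=L+\sum_{i=1}^t\beta_i2^iL+\sum_{i=t+1}^L\beta_iy_i.
\]
If $t\ge1$, the absolute values of the terms other than $\beta_t2^tL$ add up to at most $L+(2^t-2)L+L=2^tL$. Hence $|H_t|=\beta_tH_t$, and
\[
|H_t|-2^tL+y_t=\beta_t\bigl(H_t-\beta_t2^tL+\beta_ty_t\bigr)=\beta_tH_{t-1}.
\]
Since $h_L=|H_L|$, it follows that $h_t=|H_t|$ for all $t$. Finally, $H_0\ge0$.
\end{proof}

The signs enter \eqref{eq:fold} only through the starting value. For example, on $[-1,1]^2$ the expression $\bigl||z-8+y_2|-4+y_1\bigr|-2$ equals $y_1-y_2$, $-y_1+y_2$, $-y_1-y_2$ and $y_1+y_2$ for $z=2,6,10$ and $14$, respectively.

\subsection{Proof of Proposition \ref{prop:exact}}

We first write $\tilde g$ as a signed sum whose signs are constant on blocks of $B=\lfloor NL/m\rfloor$ consecutive cells. Note that $B\ge1$ by \eqref{eq:size}. Put
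\[
u=B\lfloor\nu/B\rfloor,\qquad w_\Bk=3(\nu-u)+\tfrac12\phi_0(\Bxi-\Bk).
\]
The function
\[
\psi(\tau)=-\sigma(\tau+2)+2\sigma(\tau+1)-2\sigma(\tau-1)+\sigma(\tau-2)
\]
equals $\tau$ for $|\tau|\le1$ and vanishes for $|\tau|\ge2$. So for an integer $p$, the value $\psi(w_\Bk-3p)$ is $\frac12\phi_0(\Bxi-\Bk)$ if $u+p=\nu$, and $0$ otherwise. Therefore
\begin{equation}\label{eq:signed}
\tilde g(\Bx)=\sum_{\Bk\in\bZ^d_\varphi}\ \sum_{i=1}^m\ \sum_{p=0}^{B-1}\beta_{\Bk,i}(u+p)\cdot2^{1-i}\psi(w_\Bk-3p).
\end{equation}
This sum has $CmB\le CNL$ terms. Arrange the triples $(\Bk,i,p)$ in $CN$ rows of length $L$, in any fixed way, and fill the empty places with zero terms of sign $+1$. Then \eqref{eq:signed} reads
\begin{equation}\label{eq:rows}
\tilde g(\Bx)=\sum_{a=1}^{CN}\ \sum_{t=1}^L\beta^a_t(u)\,y^a_t.
\end{equation}
Here the sign vector $\Bbeta^a(u)$ depends only on $u$, and each $y^a_t\in[-1,1]$ is computed from one $w_\Bk$ by four neurons.

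The network evaluates \eqref{eq:rows} in four steps. Let $\Bx\in Q(j,\delta,d)$ and $\eta=2^j\delta$.

\medskip\noindent
\emph{Step 1: find the cell.} For each coordinate $x_\ell$, one layer computes $\tau=\min\{2^jx_\ell,2^j-1\}$. This number has integer part $n_\ell$ and fractional part at most $1-\eta$. With $P=NL$, we have $\tau<P^2$ by \eqref{eq:size}, and
\[
n_\ell=P\lfloor\tau/P\rfloor+\lfloor\tau'\rfloor,\qquad\text{where }\tau'=\tau-P\lfloor\tau/P\rfloor\in[0,P).
\]
The functions $P\lfloor\cdot/P\rfloor$ on $[0,P^2]$ and $\lfloor\cdot\rfloor$ on $[0,P]$ have $P$ jumps each, and $\tau'$ has the same fractional part as $\tau$. Apply Lemma \ref{lem:step} twice, with two extra neurons to carry $x_\ell$ and the first summand. This gives $\Bx$ and $\Bn$, of which $\nu$ and $\Bxi$ are affine functions.

\medskip\noindent
\emph{Step 2: evaluate the generator.} Compute the $C$ values $\phi_0(\Bxi-\Bk)$ in parallel, and carry $\nu$.

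\medskip\noindent
\emph{Step 3: fetch the starting values.} The vector $\bigl(u,z(\Bbeta^1(u)),\dots,z(\Bbeta^{CN}(u))\bigr)$ is a step function of $\nu\in[0,2^{dj}]$. It jumps only at positive multiples of $B$, hence at most $2^{dj}/B\le NL$ times. Evaluate it at the integer $\nu$ by Lemma \ref{lem:step}, and carry the $C$ values from Step 2. The $w_\Bk$ are affine functions of the outputs.

\medskip\noindent
\emph{Step 4: form the signed sums.} Run \eqref{eq:fold} on all rows in parallel, and carry the $w_\Bk$. For row $a$, the first layer carries $z(\Bbeta^a(u))$ and evaluates $y^a_L$. Each of the next $L$ layers takes one absolute value with two neurons, and evaluates the next input $y^a_t$, if there is one, with four. By Lemma \ref{lem:fold} and \eqref{eq:rows}, the sum of the $CN$ final values, minus $CNL$, is $\tilde g(\Bx)$.

\medskip
The sizes of the four steps are bounded as follows.
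\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Step 1 & Step 2 & Step 3 & Step 4\\
\hline
Layers & $2L+1$ & $L_\varphi-1$ & $L$ & $L+1$\\
\hline
Width & $d(2N+4)$ & $CN_\varphi+1$ & $2N+CN+2+C$ & $6CN+C$\\
\hline
\end{tabular}
\end{center}
Every width is at most $C\max\{7dN,N_\varphi+1\}=W$. There are at most $4L+L_\varphi+1$ layers in all, so the depth is at most $D$. \qed

\section{Proof of Theorem \ref{thm:U}}\label{sec:proofU}

Put $K=(d+1)^2$ and $E=C_\varphi M\|\varphi\|_\infty\epsilon$. Since $g$ is uniformly continuous, we can choose $0<\delta<2^{-j}/K$ such that $|g(\Bx)-g(\Bx')|\le E$ whenever $\|\Bx-\Bx'\|_{\ell^\infty}\le K\delta$. Let $\phi$ be the network of Theorem \ref{thm:Q} for this $\delta$. For $\Bx\in[0,1]^d$, consider the square array of points
\[
\Bx_{a,b}=(1-K\delta)\Bx+\bigl((d+1)a+b\bigr)\delta\,(1,\dots,1),\qquad a,b\in\{0,\dots,d\},
\]
and define
\[
\Phi(\Bx)=\max_{0\le a\le d}\ \min_{0\le b\le d}\ \phi(\Bx_{a,b}).
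\]
The $K$ copies of $\phi$ run in parallel. By \eqref{eq:basic}, the minima take $d$ further layers of width at most $K$, and the maximum takes $d$ more. Thus $\Phi\in\NN(KW,D+2d)$.

All the points $\Bx_{a,b}$ lie in $[0,1)^d$ and within $K\delta$ of $\Bx$. Call such a point \emph{good} if it belongs to $Q(j,\delta,d)$. At a good point, $|\phi(\Bx_{a,b})-g(\Bx)|\le2E+E=3E$.

In any one coordinate, two points of the array differ by at least $\delta$ and by at most $(K-1)\delta<2^{-j}-\delta$. Two numbers in the same gap differ by less than $\delta$, and two numbers in different gaps differ by more than $2^{-j}-\delta$. So for each coordinate, at most one point has that coordinate in a gap, and at most $d$ points fail to be good.

The array has $d+1$ rows of $d+1$ points. Every row therefore contains a good point, which gives $\Phi(\Bx)\le g(\Bx)+3E$. Some row contains only good points, which gives $\Phi(\Bx)\ge g(\Bx)-3E$. \qed

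\end{document}
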